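# Large deviations of the capacitance and charge relaxation resistance of chaotic cavities – Two-cut phase and cascade of resonances

Claude

*Autonomous unpublished manuscript*

**Abstract** – We study the joint law of the quantum capacitance $C_q$ and the charge relaxation resistance $R_q$ of a chaotic cavity with $N\to\infty$ perfectly coupled channels, in the Laguerre ensemble with any fixed $\beta>0$. We prove a large deviation formula for the joint density and determine its rate function on the whole phase diagram. This establishes the two-cut phase conjectured by Grabsch and Texier, and shows that it is larger than their positivity criterion indicates. Its boundary with the one-cut phase is re-entrant and consists of three arcs. The transition is of third order on one arc and has a logarithmic singularity on the other two. For $R_q$ of order $h/e^2$ and $C_q$ above its mean, we find an infinite sequence of regimes with $k=2,3,\dots$ narrow resonances, and obtain the logarithmic asymptotics of the density between consecutive thresholds. Finally we give the tail of $R_q$ with its exact prefactor, uniformly from $(1+\varepsilon)$ times the typical value up to the bound $h/2e^2$.

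## Introduction

A quantum dot attached to one reservoir and driven slowly by a gate responds like a resistor in series with a capacitor. Büttiker, Thomas and Prêtre [1] expressed the quantum capacitance and the resistance through the Wigner–Smith matrix $\mathcal Q$:
$$C_q=\frac{e^2}{h}\operatorname{Tr}\mathcal Q,\qquad R_q=\frac h{2e^2}\,\frac{\operatorname{Tr}\mathcal Q^2}{(\operatorname{Tr}\mathcal Q)^2}.$$
Their single-channel value $R_q=h/2e^2$ has been observed [2].

In a chaotic dot both quantities are random. For a perfect contact with $N$ channels and mean level spacing $\Delta$, the eigenvalues of $\mathcal Q$ are $hy_i/(N\Delta)$, where the $x_i=1/y_i>0$ have the Laguerre density [3]
$$\frac1{Z_N}\prod_{i<j}|x_i-x_j|^\beta\prod_i \mathrm e^{-\theta NV(x_i)},\qquad V(x)=x-\ln x,\quad\theta=\beta/2. \tag{1}$$
Put $\hat s=N^{-1}\sum y_i$, $\hat r=N^{-1}\sum y_i^2$ and $\hat q=\hat r/(N\hat s^2)$, so that $C_q=\hat s\,e^2/\Delta$ and $R_q=\hat q\,h/2e^2$. Let $P_N(s,r)$ be the continuous joint density of $(\hat s,\hat r)$, for $N\ge3$. It lives on $s^2<r<Ns^2$ and concentrates at $(1,2)$.

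The mean response was computed in [4], and the law of $R_q$ for $N=2$ in [5]. Texier and Majumdar [6] found the large deviation function $\Phi_-(s)$ of $\hat s$ for $s<1$, and explained its upper tail by one eigenvalue leaving the bulk. Grabsch and Texier [7] treated $P_N(s,r)$ by a Coulomb gas calculation. They found a one-cut phase and a phase with one detached charge, and left two problems open. The first is the rate function in a region of $\{s>1\}$, where they conjectured a support made of two intervals. The second is the law of $R_q$ towards its upper bound. Gaussian fluctuations of higher traces were obtained afterwards [8] (see the reviews [9]), but to our knowledge neither problem has been solved.

We solve both here. We also correct the boundary of the one-cut phase, and follow $P_N(s,r)$ beyond the scale $r=O(1)$, up to $r$ of order $N$.

Several ingredients have precedents. Legendre duality was used for two transport statistics in [10]. The merging and the birth of cuts, and their singularities, are known from polynomial matrix models [11–13]. Condensation under two constraints was studied for independent variables in [14, 15]. The counting of resonances below resembles the principle of fewest big jumps [16].

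Throughout, $\beta>0$ is fixed, $c$ and $C$ are positive constants independent of $N$, and $\mathrm e$ is Euler's number.

## Main results

For a probability measure $\rho$ on $(0,\infty)$, let $m_j=\int x^{-j}d\rho$ and
$$\mathscr E[\rho]=\iint\mathcal K\,d\rho\,d\rho,\qquad \mathcal K(x,x')=\tfrac12V(x)+\tfrac12V(x')-\ln|x-x'| .$$
The minimum of $\mathscr E$ is $\mathscr E_0=3-2\ln2$. It is attained at the Marčenko–Pastur law $\rho_{\rm MP}$ on $[3-2\sqrt2,3+2\sqrt2]$, which has $(m_1,m_2)=(1,2)$. On $\mathcal D=\{s>0,\ r>s^2\}$ define
$$\Psi(s,r)=\min\{\mathscr E[\rho]-\mathscr E_0:\ m_1=s,\ m_2\le r\}. \tag{2}$$

**Theorem 1.** *The minimum in (2) is attained at a unique measure $\rho_\star$, and $\Psi$ is convex and $C^1$. If $(s_N,r_N)\to(s,r)\in\mathcal D$, then*
$$\ln P_N(s_N,r_N)=-\theta N^2\Psi(s,r)+o(N^2).$$

To describe $\rho_\star$, we write the one-cut solution of [7] in convenient variables. For $\kappa>1$ and $v>0$, put
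$$u=\kappa-\sqrt{\kappa^2-1},\qquad A=\frac{3\kappa-1}{\kappa^2-1},$$
$$p(\xi)=v(\xi^2+\kappa\xi-2)-3\xi+2A,\qquad J(\xi)=\frac{|\xi^2-2\kappa\xi+1|^{1/2}}{\xi^3}.$$
Let $\rho^{(1)}$ be the signed measure $pJ\,d\xi/2\pi$ on $u\le\xi\le1/u$, where $x=v\xi$. It has mass one and moments $(m_1,m_2)=(s,r)$, with
$$s=\frac{3\kappa^2-2\kappa+3}{4v}-\frac{(\kappa-1)^2(\kappa+2)}4,\qquad r=\frac{9\kappa^3-5\kappa^2+3\kappa+1-3v(\kappa^2-1)^2}{8v^2}. \tag{3}$$

Three numbers organise the phase diagram. The quintic
$$3\xi^5-30\xi^3+20\xi^2-45\xi+4 \tag{4}$$
has two positive roots, at which $(\xi+1/\xi)/2$ equals $\kappa_1\approx1.694$ and $\kappa_2\approx5.473$. The cubic $3\kappa^3-27\kappa^2+9\kappa+7$ has one root $\kappa_3\approx8.621$ above 1. For $\kappa\le\kappa_3$ set
$$\xi_\pm=\tfrac13\Big(2A\pm\sqrt{4A^2+6\kappa A-18}\Big),\qquad g_\pm=\frac3{\kappa+2\xi_\pm}.$$
When $p$ has positive roots $\zeta_-<\zeta_+$, set $f_+=\int_{1/u}^{\zeta_+}pJ\,d\xi$ and $f_-=\int_{\zeta_-}^upJ\,d\xi$. Define
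$$v_{\min}=\begin{cases}\text{the zero of }f_+\text{ in }(0,g_+),&1<\kappa<\kappa_1,\\ g_+,&\kappa_1\le\kappa\le\kappa_3,\end{cases}$$
$$v_{\max}=\begin{cases}A,&1<\kappa\le3,\\ \text{the zero of }f_-\text{ in }(g_-,A),&3<\kappa<\kappa_2,\\ g_-,&\kappa_2\le\kappa\le\kappa_3,\end{cases}$$
and $\mathcal A=\{1<\kappa\le\kappa_3,\ v_{\min}\le v\le v_{\max}\}$. The map (3) sends the curve $v=A$, $\kappa\le3$, onto a graph $r=r_0(s)$, $0<s\le1$. The function of [6] is $\Phi_-(s)=\Psi(s,r_0(s))$.

**Theorem 2.** *The domain $\mathcal D$ is the disjoint union of three phases.*

*(i) In the condensed phase $\{s\le1,\ r>r_0(s)\}$, $\Psi(s,r)=\Phi_-(s)$.*

*(ii) The compact phase is the one-to-one image of $\mathcal A$ under (3). There $\rho_\star=\rho^{(1)}$.*

*(iii) The remaining set, the two-cut phase, lies in $\{s>1\}$. For each $s>1$ it contains all sufficiently large $r$. There $\rho_\star$ has density $W/2\pi$ on $[a_1,a_2]\cup[a_3,a_4]$, where*
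$$W(x)=\frac{|x-z|}{x^3}\Big|\prod_{i=1}^4(x-a_i)\Big|^{1/2}.$$
*The numbers $0<a_1<a_2<z<a_3<a_4$, together with two real numbers $\mu_1,\mu_2$, are the unique solution of*
$$\begin{gathered}z+\tfrac12\sum_i a_i=3,\qquad\int_{a_2}^zW\,dx=\int_z^{a_3}W\,dx,\\ x^3W(x)=2\mu_2+\mu_1x+x^2-(1+2s)x^3-2rx^4+O(x^5)\quad(x\to0).\end{gathered} \tag{5}$$
*The rate function is*
$$\Psi=2\ln2-2+\tfrac12\mu_2r+\tfrac14(\phi_0-3\phi_\infty), \tag{6}$$
*where*
$$\phi_0=\lim_{x\to0}\Big[\int_x^{a_1}W-\frac{\mu_2}{x^2}-\frac{\mu_1}x+\ln x\Big],\qquad \phi_\infty=\lim_{x\to\infty}\Big[\int_{a_4}^xW-x+3\ln x\Big].$$

The compact and two-cut phases meet along a curve $\mathcal L$, the image of $v=v_{\max}$ (for $\kappa>3$) and of $v=v_{\min}$. It issues from $(1,2)$ and goes to infinity. On the way it passes through the images $T_2\approx(1.24,4.19)$ of $(\kappa_2,g_-)$ and $T_1\approx(4.91,26.7)$ of $(\kappa_1,g_+)$. Let $\Psi^{(1)}=\mathscr E[\rho^{(1)}]-\mathscr E_0$.

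**Theorem 3.** *Near each point of $\mathcal L\setminus\{T_1,T_2\}$, the function $\Psi^{(1)}$ is analytic in $(s,r)$. On the two-cut side, at distance $d\to0$ from $\mathcal L$,*
$$\Psi-\Psi^{(1)}\asymp d^3\ \text{ between }T_1\text{ and }T_2,\qquad \Psi^{(1)}-\Psi\asymp\frac{d^2}{\ln(1/d)}\ \text{ on the two outer arcs}.$$
*The phase diagram is re-entrant. As $r$ increases along $s=6$, one meets in turn compact, two-cut, compact and two-cut points.*

Just beyond the outer arcs, $\rho^{(1)}$ is still positive and its multiplier $\mu_2$ is positive. It thus passes both tests applied in [7], yet it is not the minimiser.

We next let $r$ grow with $N$. If $r/N\to w$, the resistance tends to $(h/2e^2)\,w/s^2$.

**Theorem 4.** *Fix $s>0$, and let $r_N\to\infty$ with $r_N/N\to w\ge0$.*

*(a) If $0<s-\sqrt w<1$, then $\ln P_N(s,r_N)=-\theta N^2\Phi_-(s-\sqrt w)+o(N^2)$.*

*(b) If $s>1$ and $w=0$, then*
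$$\ln P_N(s,r_N)\sim-\theta N^2(s-1)^2\,\frac{\ln r_N}{r_N}.$$
*Moreover $\Psi(s,r)\sim(s-1)^2\ln r/r$ as $r\to\infty$.*

*(c) If $s>1$ and $k-1<(s-1)^2/w<k$ for an integer $k\ge2$, then*
$$\ln P_N(s,r_N)=-\theta N\Big[k\ln\frac N{4\mathrm e}+\ln\big(t_+^{k-1}t_-\big)\Big]+o(N).$$
*Here $t_+>t_->0$ solve $(k-1)t_++t_-=s-1$ and $(k-1)t_+^2+t_-^2=w$.*

The optimal configuration in (c) has $k$ narrow resonances: $k-1$ charges near $y=Nt_+$ and one near $y=Nt_-$. Their number changes at the thresholds
$$R_q=\Big(1-\frac1s\Big)^2\frac h{2ke^2},\qquad k=1,2,\dots$$

**Theorem 5.** *Fix $\varepsilon>0$. Uniformly for $(2+\varepsilon)/N\le q<1$,*
$$\mathbb P\Big(R_q>\frac{qh}{2e^2}\Big)\sim\frac{\Gamma(\theta)}{\pi\sqrt2\,(\theta N)^\theta}\;X\,\big(4X\mathrm e^{1-3X}\big)^{\theta N}\exp\big\{4\theta+(2-11\theta)\lambda+8\theta\lambda^2\big\},$$
*where*
$$X=\frac{1-q}{qN+\sqrt{qN^2-2(1-q)N}},\qquad\lambda=\frac1{2(Nq-2)}.$$

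In particular, the tail vanishes like $(1-q)^{\beta N/2+1}$ at the upper bound.

## Coulomb gas method

The density of $y=(y_1,\dots,y_N)$ has the two expressions
$$\begin{aligned}\mathcal P(y)&=Z_N^{-1}\prod_ix_i^2\mathrm e^{-\theta V(x_i)}\,\exp\Big\{-\theta\sum_{i\ne j}\mathcal K(x_i,x_j)\Big\}\\ &=Z_N^{-1}\prod_{i<j}|y_i-y_j|^\beta\prod_iy_i^{\beta-2-3\theta N}\mathrm e^{-\theta N/y_i}.\end{aligned} \tag{7}$$
We extend it by zero outside the positive orthant. Selberg's integral [17] gives $\ln Z_N=-\theta N^2\mathscr E_0+o(N^2)$.

Suppose that $n\ge2$ variables have density $f$. In polar coordinates, their mean and mean square have at $(s,s^2+\sigma^2)$ the density
$$\tfrac12n^{n/2}\sigma^{n-3}\int f\big(s\mathbf 1+\sqrt n\,\sigma\mathbf n\big)\,d\mathbf n, \tag{8}$$
where $\mathbf n$ runs over the unit sphere of $\mathbf 1^\perp$. We use (8) with $n=N$, and also for a subset of the charges with the others held fixed.

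The next statement adapts the method of Ben Arous and Guionnet [18] to a density.

**Proposition 1.** *Let $s_N\to s>0$, and consider two cases.*

- *(A) $r_N\to r>s^2$, and $\mathcal C=\{m_1=s,\ m_2\le r\}$.*
- *(B) $r_N\to\infty$, $r_N/N\to w<s^2$, and $\mathcal C=\{m_1\le s-\sqrt w\}$.*

*Suppose that $\mathscr E$ is minimal on $\mathcal C$ at a measure $\rho$ with bounded density and compact support in $(0,\infty)$. In case (B), suppose also that $m_1(\rho)=s-\sqrt w$. Then*
$$\ln P_N(s_N,r_N)=-\theta N^2(\mathscr E[\rho]-\mathscr E_0)+o(N^2).$$

*Proof. Upper bound.* By (8), $P_N$ is at most $\mathrm e^{O(N\ln N)}$ times the maximum of $\mathcal P$ on the sphere. The factor $x^2\mathrm e^{-\theta V(x)}$ in (7) is bounded. Take maximising configurations, along a subsequence on which $N^{-2}\sum_{i\neq j}\mathcal K$ converges. We may assume that the limit is finite.

We have $\mathcal K(x,x')\ge U(x)+U(x')$, where $U=\frac12V-\ln(1+x)$ diverges at $0$ and at $\infty$. The empirical measures therefore have a limit point $\rho'$ on $(0,\infty)$. Truncating $\mathcal K$ from above shows that the limit of $N^{-2}\sum\mathcal K$ is at least $\mathscr E[\rho']$.

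It remains to check that $\rho'\in\mathcal C$. In case (A) this follows from uniform integrability of $y$ and Fatou's lemma. In case (B), for every $M$,
$$N^{-1}\sum_{y_i>M}y_i\ge N^{-1}\Big(\sum_{y_i>M}y_i^2\Big)^{1/2}\ge N^{-1}(Nr_N-NM^2)^{1/2}\to\sqrt w,$$
so $m_1(\rho')\le s-\sqrt w$.

*Lower bound.* Write $(s',r')$ for the moments of $\rho$. Suppose first that $(s_N,r_N)\to(s',r')$. Place the $y_i$ at the quantiles of the image of $\rho$ under $x\mapsto1/x$. An affine map tending to the identity moves this configuration onto the required sphere.

On a cap of radius $N^{-2}$ around it, $|y_i-y_j|\ge c|i-j|/N$. This makes the logarithm uniformly integrable, so $N^{-2}\sum\mathcal K\to\mathscr E[\rho]$ uniformly on the cap. The cap has measure $\mathrm e^{-O(N\ln N)}$, and (8) gives the bound.

In the remaining cases, let $y_1$ range over an interval of length $1/N$ starting at $\sqrt{N(r_N-r')}$. The mean and mean square required of the other $N-1$ charges then tend to $(s',r')$, and the same construction applies to them. Since $y_1\to\infty$ and $y_1=O(N)$, the factors involving $y_1$ are at least $\mathrm e^{-CN\ln N}$. ∎

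We now introduce Lagrange multipliers. Let
$$V_\mu=V+\frac{\mu_1}x+\frac{\mu_2}{x^2},\qquad\Lambda=\{\mu_2>0\}\cup\{\mu_2=0,\ \mu_1\ge0\}.$$
We use two standard facts for $\mu\in\Lambda$ [19, 20].

First, $\mathscr E+\mu_1m_1+\mu_2m_2$ has a unique minimiser $\rho_\mu$, with compact support in $(0,\infty)$. It is characterised by the existence of a constant $\ell$ such that
$$\phi(x)=V_\mu(x)-2\int\ln|x-x'|\,d\rho_\mu(x')-\ell \tag{9}$$
vanishes on the support and is nonnegative elsewhere.

Second, the function $\Omega(x)=V_\mu'(x)-2\int d\rho_\mu(x')/(x-x')$ satisfies
$$\Omega^2=V_\mu'^2-4\int\frac{V_\mu'(x)-V_\mu'(x')}{x-x'}\,d\rho_\mu(x'),$$
and $\rho_\mu$ has density $\sqrt{\max(-\Omega^2,0)}/2\pi$.

By its definition, $\Omega$ has the expansions
$$\begin{aligned}\Omega&=1-3/x+O(x^{-2})&&(x\to\infty),\\ -x^3\Omega&=2\mu_2+\mu_1x+x^2-(1+2m_1)x^3-2m_2x^4+O(x^5)&&(x\to0).\end{aligned} \tag{10}$$

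Thus $x^6\Omega^2$ is a monic polynomial of degree six. Each edge of the support is one of its zeros. In each gap $\phi'=\Omega$ vanishes by Rolle's theorem, which gives a double zero. A support with $n$ intervals therefore needs $4n-2$ positive zeros. Hence **the support has at most two intervals**, and only one if $\mu_2=0$.

Conversely, let $\Omega$ be a real polynomial times $x^{-3}\sqrt{\prod(x-a_i)}$, with two or four positive branch points. Suppose that it satisfies the first line of (10), and the second up to order $x^2$. Then $(V'_\mu-\Omega)/2$ is the Cauchy transform of a signed measure of mass one on the cuts. The corresponding $\phi$ is constant on each cut, and $\phi'=\Omega$ elsewhere.

## Thermodynamic identities

**Proposition 2.** *For each $(s,r)\in\mathcal D$ there is a unique $\mu\in\Lambda$ such that $\rho_\mu$ satisfies*
$$m_1=s,\qquad m_2\le r,\qquad\mu_2(r-m_2)=0. \tag{11}$$
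*Moreover $\rho_\star=\rho_\mu$ and $\nabla\Psi=-\mu$.*

The last identity was stated in [7] for the compact phase.

*Proof.* We first show that $m(\mu)=(m_1,m_2)(\rho_\mu)$ is continuous on every segment of $\Lambda$. Such a segment lies in a bounded part of a cone $\{\mu_2\ge0,\ \mu_1\ge-L\mu_2\}$, where $V_\mu\ge V-C$. Integrating $\phi\ge0$ over $[1,2]$ gives $\ell\le C$. If $b$ is the largest point of the support, (9) then gives $V(x)\le C+2\ln b$ on the support. Taking $x=b$ bounds $b$, and then $x$ is bounded below. The supports thus lie in one compact subset of $(0,\infty)$, and continuity follows from uniqueness of the minimiser.

For $\mu\in\mathbb R^2$ let
$$H(\mu)=\inf_\rho\{\mathscr E[\rho]+\mu_1(m_1-s)+\mu_2(m_2-r)\},$$
the infimum being over compactly supported $\rho$. This function is concave and upper semicontinuous. It equals $-\infty$ outside $\Lambda$, as one sees by contracting $\rho$ towards $0$. Every point of the open set $\mathcal D$ is the pair of moments of a compactly supported measure of finite energy, so $H(\mu)\le C-c|\mu|$. Hence $H$ has a maximiser $\mu\in\Lambda$.

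For $\mu'\in\Lambda$,
$$H(\mu')\le H(\mu)\le H(\mu')+(\mu-\mu')\cdot\big(m(\mu')-(s,r)\big).$$
Let $\mu'\to\mu$ along a direction $\mathbf d$. This gives $\mathbf d\cdot(m(\mu)-(s,r))\le0$. All directions are available if $\mu_2>0$. If $\mu_2=0$, we use $(0,1)$ and $(\pm1,\eta)$ with $\eta\downarrow0$. In both cases (11) follows.

Now let $\mu$ satisfy (11). Any competitor in (2) has $\mathscr E[\rho]\ge H(\mu)=\mathscr E[\rho_\mu]$, with equality only for $\rho=\rho_\mu$. So $\rho_\star=\rho_\mu$, and (9) on the support determines $\mu$. Finally, $\Psi+\mathscr E_0=\max H$ is a Legendre transform with a unique maximiser. It is therefore convex and differentiable, hence $C^1$, with gradient $-\mu$. ∎

Propositions 1 and 2 prove Theorem 1.

The energy can be read off from $\phi$. Let $\phi_0$ and $\phi_\infty$ be the constant terms of (9) at $0$ and at $\infty$. Then $\phi_\infty=-\ell$ and $\phi_0=-\ell-2\int\ln x\,d\rho_\mu$. Stationarity under dilations gives $\int x\,d\rho_\mu=2+\mu_1m_1+2\mu_2m_2$. Integrating $\phi=0$ against $\rho_\mu$ now yields
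$$\mathscr E[\rho_\mu]=1+\tfrac12\Big(\ell-\int\ln x\,d\rho_\mu+\mu_2m_2\Big)=1+\tfrac12\mu_2m_2+\tfrac14(\phi_0-3\phi_\infty). \tag{12}$$
This holds in all three phases.

## Compact phase

Suppose that the support is a single interval, written $[vu,v/u]$. Then $x^3\Omega/\sqrt{(x-vu)(x-v/u)}$ is a monic quadratic polynomial. The coefficients $-3$ at infinity and $1$ at order $x^2$ in (10) identify it as $v\,p(x/v)$. The other coefficients of (10) give (3) and $\mu_2=v^2(A-v)$. Outside the support,
$$\phi=\int_{1/u}^\xi pJ\quad(\xi>1/u),\qquad\phi=\int_\xi^upJ\quad(\xi<u).$$

Call $(\kappa,v)$ *admissible* if $p\ge0$ on $[u,1/u]$ and $\phi\ge0$ outside. These are exactly the conditions for $\rho^{(1)}$ to equal some $\rho_\mu$ with $\mu\in\Lambda$. Indeed, $\phi\geq0$ near $0$ forces $\mu\in\Lambda$, and in particular $v\le A$.

**Proposition 3.** *The admissible set is $\mathcal A$.*

*Proof.* Write
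$$p=p_1\cdot(v-g),\qquad p_1=\xi^2+\kappa\xi-2,\qquad g=\frac{3\xi-2A}{p_1}.$$
The positive root $\xi_*$ of $p_1$ lies in $(u,1)$. Admissibility therefore requires $p(\xi_*)=2A-3\xi_*\ge0$. This is equivalent to
$$0\le\tfrac92\,p_1(2A/3)=2A^2+3\kappa A-9=-\frac{3\kappa^3-27\kappa^2+9\kappa+7}{(\kappa^2-1)^2},$$
that is, to $\kappa\le\kappa_3$. At $\kappa_3$ the point $\xi_*$ must be a double root of $p$, which forces $v=g_+=g_-$.

Let $\kappa<\kappa_3$. The derivative $g'$ has the sign of $-3\xi^2+4A\xi+2\kappa A-6$. The roots of this quadratic are $\xi_-<\xi_*<\xi_+$, and $g(\xi_\pm)=g_\pm$. Also, $\xi_->0$ exactly when $\kappa>3$. We examine the two sides of $\xi_*$ separately.

*Right of $\xi_*$.* Here $p\ge0$ means $v\ge g$, and the maximum of $g$ is $g_+$. So all conditions on this side hold if $v\ge g_+$.

If $v<g_+$, then $p<0$ exactly on an interval $(\zeta_-,\zeta_+)$ containing $\xi_+$. This is not admissible when $\xi_+\le1/u$. When $\xi_+>1/u$, the conditions are equivalent to $f_+\ge0$. Indeed, $f_+\ge0$ forces $\zeta_->1/u$, and $f_+$ is then the value of $\phi$ at its only local minimum on this side.

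Now $\partial_vf_+=\int_{1/u}^{\zeta_+}p_1J>0$, and $f_+>0$ as $v\uparrow g_+$. For small $v$ we have $f_+<0$, because $\zeta_+\to\infty$ and $\int^\infty(2A-3\xi)J\,d\xi=-\infty$. Hence $f_+$ has a unique zero.

*Left of $\xi_*$.* Here $p\ge0$ means $v\le g$, and $g(0)=A$. For $\kappa\le3$ the function $g$ increases, so the conditions reduce to $v\le A$.

For $\kappa>3$, the minimum of $g$ is $g_-<A$, and the conditions hold for $v\le g_-$. The value $v=A$ is excluded, since then $p=\xi(A\xi+\kappa A-3)$ and $\phi\to-\infty$ at $0$. For $g_-<v<A$ we argue as on the right. The point is not admissible if $\xi_-\ge u$. Otherwise the conditions are equivalent to $f_-\ge0$. We have $\partial_vf_-=\int_{\zeta_-}^up_1J<0$, and $f_-$ goes from a positive value at $g_-$ to $-\infty$ at $A$.

*Position of $\xi_\pm$.* Substitute $\kappa=(\xi+1/\xi)/2$ in $3\xi^2-4A\xi+6-2\kappa A=0$. The result is the vanishing of (4). So $\xi_+=1/u$ corresponds to a root of (4) above 1, and $\xi_-=u$ to a root below 1.

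The derivative of (4) is $5\xi^2(3\xi^2-18+8/\xi-9/\xi^2)$, and the bracket is increasing. Since (4) equals $4$ at $0$ and $-48$ at $1$, it has exactly one positive root on each side of 1. Finally, $\xi_+>1/u$ for $\kappa$ near 1, $\xi_-=0<u$ at $\kappa=3$, and $\xi_\pm=\xi_*$ at $\kappa_3$. Thus $\xi_+>1/u$ exactly for $\kappa<\kappa_1$. For $\kappa>3$, we have $\xi_-<u$ exactly for $\kappa<\kappa_2$. ∎

The strict monotonicity of $f_\pm$ also shows that $v_{\min}$ and $v_{\max}$ are continuous.

## Phase transitions

*Proof of Theorem 2.* If $\mu_2=0$, the support is one interval, with $v=A$ and $\kappa\le3$. Then (3) becomes
$$m_1=s_0(\kappa)=\frac{(\kappa-1)(1+8\kappa-\kappa^2)}{4(3\kappa-1)},$$
which increases from $0$ to $1$. By (11), the points with $m_2(\rho_\star)<r$ are therefore exactly those of (i).

At all other points $m_2(\rho_\star)=r$. Those with a connected support are described by Proposition 3. The parametrisation is one-to-one because $\rho_\star$ is unique. This proves (ii).

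At the remaining points the support has two intervals. The count of zeros gives $x^6\Omega^2=(x-z)^2\prod(x-a_i)$ with $a_2<z<a_3$. Equations (5) express (10) and $\phi(a_2)=\phi(a_3)$.

Conversely, a solution of (5) defines a positive measure of mass one, with moments $(s,r)$ and $\mu_2>0$. Its function $\phi$ vanishes on both cuts and increases away from the two outer edges. In the gap it increases up to $z$ and then decreases. So $\phi\ge0$, the measure is $\rho_\star$, and the solution of (5) is unique. Formula (6) is (12).

To locate this phase, solve the first equation of (3) at fixed $s$:
$$v=v_s(\kappa)=\frac{3\kappa^2-2\kappa+3}{4s+(\kappa-1)^2(\kappa+2)} .$$
Along this curve, $r\to s^2$ as $\kappa\to1$.

Let $s\le1$ and $\kappa\le3$. Then $v_s\ge v_1\ge1$, because the numerator of $v_1$ exceeds its denominator by $(3-\kappa)(\kappa^2-1)$. On the other hand $\xi_+\ge4A/3\ge4/3$, so $g_+<1$. Hence $(\kappa,v_s)$ is admissible as long as $v_s\le A$, that is, as long as $s_0(\kappa)\le s$. By continuity these points cover $s^2<r\le r_0(s)$. There is thus no two-cut point with $s\le1$.

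For fixed $s>1$, the value of $r$ along $v_s$ is bounded on $1<\kappa\le\kappa_3$. All large $r$ are therefore two-cut. ∎

The formula for $v_s$ also shows that the continuous injection $\mathcal A\to\mathcal D$ is proper. It is thus a homeomorphism onto a closed set. By invariance of domain it maps boundary onto boundary, which justifies the description of $\mathcal L$.

Part (a) of Theorem 4 also follows. For $s'<1$, the one-cut solution with $v=A$ and $m_1=s'$ has $\mu_2=0$ and $\mu_1\ge0$. It therefore minimises $\mathscr E$ on $\{m_1\le s'\}$, and Proposition 1(B) applies.

*Proof of Theorem 3.* Differentiating (3) gives
$$\frac{\partial(s,r)}{\partial(\kappa,v)}=\frac{(\kappa^2-1)^2\,p(u)\,p(1/u)}{32v^4}.$$
This does not vanish on $\mathcal L\setminus\{T_1,T_2\}$. So $\rho^{(1)}$ and $\Psi^{(1)}$ continue analytically across these arcs.

Let $I[\nu]=-\iint\ln|x-x'|\,d\nu\,d\nu$, which is positive definite on measures of total mass zero. If $\rho$ has the same mass and moments $m_1,m_2$ as $\rho^{(1)}$, then
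$$\mathscr E[\rho]-\mathscr E[\rho^{(1)}]=\int\phi\,d\rho+I[\nu],\qquad\nu=\rho-\rho^{(1)}, \tag{13}$$
where $\phi$ is the function associated with $\rho^{(1)}$. On the two-cut side, $\Psi-\Psi^{(1)}$ is the minimum of (13) over such probability measures.

For $0<\delta_1<\delta_2$, let $\chi(x)=\ln^+\big(\delta_2/\max(|x-x_0|,\delta_1)\big)$. This is the potential of the difference of the uniform measures on the circles of radii $\delta_1,\delta_2$ about $x_0$. The Cauchy–Schwarz inequality for $I$ in the plane gives
$$\Big(\int\chi\,d\nu\Big)^2\le\ln(\delta_2/\delta_1)\,I[\nu]. \tag{14}$$

*Outer arcs.* Here $\phi$ has a nondegenerate minimum $-t=f_\pm$ at a point $x_0$ away from the support. Since $\partial_vf_\pm\ne0$, we have $t\asymp d$.

The set $\{\phi<0\}$ lies within $\delta_1=C\sqrt t$ of $x_0$. Let $\eta$ be the mass of $\rho$ in this interval, and use (14) with a small fixed $\delta_2$. Then (13) is at least
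$$-t\eta+c\eta^2\ln(1/t)\ge-Ct^2/\ln(1/t).$$

For the opposite bound, put mass $\eta$ uniformly on an interval of length $c\sqrt t$ where $\phi\le-t/2$. Restore the mass and the two moments with a signed density of size $O(\eta)$, placed well inside the support. Then (13) is at most $-t\eta/2+C\eta^2\ln(1/t)$. Take $\eta=ct/\ln(1/t)$.

*Middle arc.* Here $\phi\ge0$, while $p$ has a minimum $-t$ at an interior point $x_0/v$ of $[u,1/u]$. On the arc, $\partial_v\min p=p_1(\xi_\pm)$, which is nonzero unless $\kappa=\kappa_3$. At that point $\partial_\kappa\min p=\frac d{d\kappa}(2A-3\xi_*)\ne0$, because $\kappa_3$ is a simple root. Thus again $t\asymp d$.

For every positive $\rho$, we have $\nu\ge ct\,dx$ within distance $\delta_2=c\sqrt t$ of $x_0$. With $\delta_1=\delta_2/2$, (14) gives $I[\nu]\ge ct^3$.

For the opposite bound, note that the density of $\rho^{(1)}$ is negative only within $O(\sqrt t)$ of $x_0$, where it is $O(t)$, and that it grows quadratically further out. So there is a fixed step function $B$ of zero integral such that adding $tB((x-x_0)/\sqrt t)$ makes it nonnegative. This changes the moments by $O(t^2)$, which we correct elsewhere in the support. By scaling $I[\nu]=O(t^3)$, and $\int\phi\,d\rho=0$.

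*Re-entrance.* Take $s=6$.

- For $\kappa$ near 1 we have $g_+<v_6<A$. This gives compact points with $r$ arbitrarily close to $36$.
- For $\kappa=3$ we have $v_6=6/11$ and $p=(6\xi^2-15\xi+10)/11>0$. So $r=781/18$ is compact.
- For $\kappa=2$ we have $v_6=11/28$ and $p(2)=-13/42$, with $2\in[u,1/u]$. This point is not admissible.

Since $\kappa$ is continuous on the compact phase, there is a two-cut point between the first two compact points. All large $r$ are two-cut by Theorem 2. ∎

## Narrow resonances

Parts (b) and (c) of Theorem 4 concern scales smaller than $N^2$, and need an exact factorisation. Let $\mathbb P_{N,k}$ be the law of $N-k$ charges with density
$$Z_{N,k}^{-1}\prod_{i<j}|x_i-x_j|^\beta\prod_jx_j^{\theta(N+2k)}\mathrm e^{-\theta Nx_j},$$
and put $Z_{N,N}=1$. Then (1) is the density of $\mathbb P_{N,k}$ in $x_{k+1},\dots,x_N$, multiplied by
$$\frac{Z_{N,k}}{Z_N}\prod_{i<j\le k}|x_i-x_j|^\beta\prod_{i\le k}x_i^{\theta N}\mathrm e^{-\theta Nx_i}\prod_{i\le k<j}\Big|1-\frac{x_i}{x_j}\Big|^\beta . \tag{15}$$
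Selberg's integral [17] gives
$$\frac{Z_{N,k+1}}{Z_{N,k}}=\frac{(\theta N)^{\theta(N+2k)+1}\,\Gamma(1+\theta)\,\Gamma(1+\theta(2N+k))}{\Gamma(1+\theta(N+2k))\,\Gamma(1+\theta(N+2k+1))\,\Gamma(1+\theta(N-k))}.$$
By Stirling's formula this ratio is $\mathrm e^{O(N)}$, uniformly in $k$. For fixed $k$ it is $(4\mathrm e)^{\theta N}\mathrm e^{o(N)}$. For $k=0$,
$$\frac{Z_{N,1}}{Z_N}\sim\frac{\Gamma(1+\theta)\,(4\mathrm e)^{\theta N}}{\pi\sqrt2\,(\theta N)^\theta}. \tag{16}$$

We shall use three estimates.

*Outliers.* Fix $C_0\ge3$ such that $NZ_{N,k+1}/Z_{N,k}\le C_0^{\theta N}$ for all $k$ and $N$. Put $M=\mathrm eC_0$, and call a charge an outlier if $y_i>M$. The quantity $\Sigma=\sum_{y_i>M}\ln(y_i/C_0)$ is at least the number of outliers. For every $l$,
$$\mathbb E_{N,l}\,\mathrm e^{\theta N\Sigma}\le2. \tag{17}$$
To see this, factorise $\mathbb P_{N,l}$ as in (15), on the event that there are exactly $k$ outliers. The interaction factors are at most one. The event therefore contributes at most
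$$N^k\,\frac{Z_{N,l+k}}{Z_{N,l}}\,C_0^{-\theta Nk}M^{-k}\le M^{-k},$$
and we sum over $k$.

*The bulk.* For $l=o(N)$, the empirical measure under $\mathbb P_{N,l}$ leaves any weak neighbourhood of $\rho_{\rm MP}$ with probability at most $\mathrm e^{-cN^2}$ [21]. Since $M>3+2\sqrt2$, the same bound holds for the complement of
$$G_\eta=\Big\{\Big|N^{-1}\sum_{y_i\le M}y_i-1\Big|\le\eta,\quad \Big|N^{-1}\sum_{y_i\le M}y_i^2-2\Big|\le\eta\Big\}.$$

*From density to probability.* For fixed $s$ and $s^2+1\le r\le Ns^2$,
$$P_N(s,r)\le CN^6\,\mathbb P\big(|\hat s-s|\le1/N,\ |\hat r-r|\le1/N\big). \tag{18}$$
Indeed, apply $y_i\mapsto(1+a)y_i+b$ in (8), with $a,b\in[0,N^{-3}]$. This increases $\sigma$ and the Vandermonde factor in (7). The one-body weight in (7) has logarithmic derivative at least $-CN$, and the total displacement is $O(N^{-2})$. So $P_N$ decreases at most by a constant factor. As $a,b$ vary, the image of $(s,r)$ sweeps an area at least $2N^{-6}$, within distance $O(N^{-2})$ of $(s,r)$. This proves (18).

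*Proof of Theorem 4(b), upper bound.* Let $L=r_N/(s-1)$. For large $L$ and every $y>M$,
$$\ln\frac y{C_0}\ge(1-\eta)\Big(\frac{2y}L-\frac{y^2}{L^2}\Big)\ln L .$$
For $y\ge C_0L^{1-\eta}$ this holds because the bracket is at most 1. For smaller $y$, the right side is at most $2C_0L^{-\eta}\ln L<1$.

On the intersection of $G_\eta$ with the event in (18), the outliers satisfy $\sum y_i\ge N(s-1-2\eta)$ and $\sum y_i^2\le Nr_N$. Summing the inequality gives
$$\Sigma\ge(1-\eta)\big[(s-1)^2-4\eta(s-1)\big]\,\frac{N\ln L}{r_N}.$$
Apply (17) and (18), and let $\eta\to0$.

*Lower bound.* Use (15) with $k=\lceil(1+\eta)N(s-1)^2/r_N\rceil$, so that $k\to\infty$ and $k=o(N)$. Restrict the other charges to $G_{\eta_N}\cap\{\Sigma=0\}$. This event has probability at least $1/2$ if $\eta_N\to0$ slowly enough.

The $k$ selected charges must then have mean $\bar y\sim L/(1+\eta)$ and variance $\sim\eta\bar y^2$. Take the equally spaced configuration with these moments, and a cap of radius $N^{-2}$ around it in (8). For small $\eta$ all these charges lie in $[L/2,2L]$, and $|x_i-x_j|\ge c|i-j|/(kL)$. Hence
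$$\ln P_N\ge-\theta kN\ln L-O(kN)-O(k^2\ln L)=-(1+o(1))\,\theta kN\ln L .$$
Let $\eta\to0$.

For the statement about $\Psi$, take any sequence $r_j\to\infty$. Choose $N_j\ge jr_j$ so large that Theorem 1 holds at $(s,r_j)$ with relative error at most $1/j$. Then apply the result just proved along $N_j$. ∎

*Proof of Theorem 4(c).* Let
$$T=\Big\{t\in[0,\infty)^k:\ \sum t_i=s-1,\ \sum t_i^2=w\Big\}.$$
This set is nonempty, because $(s-1)^2/k<w<(s-1)^2$. No point of $T$ has a zero coordinate, because $(s-1)^2>(k-1)w$.

The minimum $\Pi$ of $\prod t_i$ on $T$ is found by a classical argument. Any three coordinates of a minimiser are the roots of an equation $t^3-e_1t^2+e_2t=e_3$. If the two largest of them were different, we could lower $e_3$ slightly at fixed $e_1,e_2$ and keep three positive roots. So all coordinates except the smallest are equal, and $\Pi=t_+^{k-1}t_-$.

For the upper bound, use (18). We may restrict to $G_\eta$ and, by (17), to $\Sigma\le(k+\frac12)\ln N$. Then there are $O(\ln N)$ outliers, and at most $k$ of them exceed $N/\ln^2N$. The $k$ largest charges $y_i=Nt_i$ therefore satisfy
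$$\sum t_i=s-1+O(\eta)+o(1),\qquad\sum t_i^2=w+o(1).$$
By compactness, $\prod t_i\ge(1-\delta)\Pi$ for large $N$, where $\delta\to0$ with $\eta$. By (15), this event has probability at most
$$N^k\,\frac{Z_{N,k}}{Z_N}\,\big((1-\delta)\Pi N^k\big)^{-\theta N}.$$

For the lower bound, choose $t\in T$ with distinct coordinates and with product close to $\Pi$. Restrict the other charges as in (b). An affine correction tending to the identity moves $Nt$ onto the required sphere. Integrate (15) over a cap of radius $1/N$ around this point. The factor $\prod x_i^{\theta N}$ equals $(N^k\prod t_i)^{-\theta N}\mathrm e^{o(N)}$. Apart from $Z_{N,k}/Z_N$, all other factors are at least $N^{-C}$.

Since $Z_{N,k}/Z_N=(4\mathrm e)^{\theta Nk}\mathrm e^{o(N)}$, the two bounds match. ∎

## Tail of the resistance

We prove Theorem 5. Let $Y=1/x$ be the largest of the $y_i$, and let $B_1,B_2$ be the sum and the sum of squares of the others. The ratio $\hat q=(Y^2+B_2)/(Y+B_1)^2$ increases with $Y$ on the range $Y\ge\max y_j$. So the event $\hat q>q$ reads $x<x_*$, where $x_*$ depends only on the other charges. By (15),
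$$\mathbb P(\hat q>q)=N\frac{Z_{N,1}}{Z_N}\,\mathbb E_{N,1}\mathcal I,\qquad\mathcal I=\int_0^{x_*}x^{\theta N}\mathrm e^{-\theta Nx}\prod_j(1-xy_j)^\beta\,dx\le x_*^{\theta N+1}. \tag{19}$$

*Localisation.* We have $X=O(N^{-1/2})$, so the claimed value of $\mathbb E_{N,1}\mathcal I$ is $X^{\theta N+1}\mathrm e^{O(\sqrt N)}$. An event is therefore negligible if it contributes at most $\mathrm e^{-N}$ to the mean of $(x_*/X)^{\theta N+1}$.

Since $\hat q\le Y/(Y+B_1)$ and $X\ge(1-q)/2N$,
$$x_*/X\le2N/(qB_1). \tag{20}$$
Moreover $1/B_1\le\sum x_j/(N-1)^2$, and $\theta N\sum x_j$ is a Gamma variable of shape $O(N^2)$. The moment of order $2\theta N+2$ of $x_*/X$ is thus at most $\mathrm e^{O(N\ln N)}$. By the Cauchy–Schwarz inequality, the complement of $G_\eta$ is negligible. We take $\eta$ small in terms of $\varepsilon$.

We claim that
$$x_*/X\le C\sqrt{1+\Sigma}\qquad\text{on }G_\eta .$$
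For $q>1/2$ this follows from (20). For $q\le1/2$, the inequality $\hat q>q$ gives
$$(1+\Sigma)Y^2\ge Y^2+\sum_{y_j>M}y_j^2\ge q(1-\eta)^2N^2-(2+\eta)N\ge cqN^2,$$
while $X\ge1/(4N\sqrt q)$. This proves the claim.

By (17), the event $\Sigma>t$ is now negligible for a large constant $t$. On $\Sigma\le t$, all the $y_j$ are bounded and $x_*/X\le C$.

In the bidiagonal model [22], $\max x_j$ is at most $C/N$ times the largest of $O(N)$ chi-square variables, each with $O(N)$ degrees of freedom. So $\mathbb P_{N,1}(\max x_j>M')\le\mathrm e^{-LN}$ for any given $L$, once $M'$ is large.

We may thus assume that all $x_j$ lie in $[1/M',M']$ and that $|\delta_1|,|\delta_2|\le2\eta N$, where
$$\delta_1=B_1-N,\qquad\delta_2=B_2-2N.$$
The event retained has probability tending to one.

*Expansion.* On this event, solving $\hat q=q$ gives
$$x_*=\frac{1-q}{D(B_1,B_2)},\qquad D=qB_1+\sqrt{qB_1^2-(1-q)B_2},$$
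and $X$ is the value of $x_*$ at $(N,2N)$.

Because $Nq\ge2+\varepsilon$, the function $\ln D$ has uniformly bounded first and second derivatives in $(B_1/N,B_2/N)$. At $(N,2N)$ we find $N\partial_2\ln D=-\lambda+o(1)$. The homogeneity $D(aB_1,a^2B_2)=aD$ then gives $N\partial_1\ln D=1+4\lambda+o(1)$. We also have $NX^2=2\lambda+o(1)$. These relations are uniform in $q$, as one checks separately along sequences with $Nq$ bounded and with $Nq\to\infty$.

The factor multiplying $x^{\theta N}$ in (19) has logarithmic derivative $O(N)$, and $x_*=O(N^{-1/2})$. The integral is therefore governed by its endpoint:
$$\mathcal I\sim\frac{x_*^{\theta N+1}}{\theta N}\exp\big\{-\theta\big(Nx_*+2B_1x_*+B_2x_*^2\big)\big\}.$$
Writing $|\delta|=|\delta_1|+|\delta_2|$, we obtain
$$\mathcal I=\frac{X^{\theta N+1}}{\theta N}\exp\Big\{-3\theta NX-4\theta\lambda-\theta\big[\delta_1-\lambda(\delta_2-4\delta_1)\big]+o(1+|\delta|)+O(|\delta|^2/N)\Big\}. \tag{21}$$
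The error terms are $O(1+|\delta|)$.

*Gaussian average.* We use the central limit theorem of Johansson, in the form of Borot and Guionnet [23, Prop. 5.2]. Consider $n$ charges on a compact interval, in a potential $V^{(0)}+V^{(1)}/n$. Suppose that both functions are analytic, that $V^{(0)}$ is strictly convex, and that its equilibrium measure has two soft edges. Then analytic linear statistics, centred by the equilibrium measure, have Laplace transforms converging to Gaussian ones. The covariance depends only on $\beta$ and on the edges.

This applies to $\mathbb P_{N,1}$ conditioned on $[1/M',M']$, with $n=N-1$, $V^{(0)}=V$ and $V^{(1)}=x-3\ln x$. Hence $(\delta_1,\delta_2)$ has bounded exponential moments, and its limiting covariance is [7, 8]
$$\frac1\beta\begin{pmatrix}4&24\\24&160\end{pmatrix}.$$

By (17), the conditioning changes the first two moments of $B_1$ and the mean of $B_2$ by $o(1)$. Integration by parts in $\mathbb P_{N,1}$, with the vector fields $1$ and $1/x$, gives
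$$\mathbb EB_1=\frac{N(N-1)}{N+2},\qquad\Big(N+3-\frac1\theta\Big)\mathbb EB_2=N\,\mathbb EB_1+\mathbb EB_1^2 .$$
The limiting means of $\delta_1$ and $\delta_2$ are therefore $-3$ and $-15+2/\theta$.

The square bracket in (21) is thus asymptotically Gaussian, with mean $-3+3\lambda-2\lambda/\theta$ and variance $(2-8\lambda+16\lambda^2)/\theta$. The parameter $\lambda$ stays in a bounded interval. The exponential moment bound allows us to average (21):
$$\mathbb E_{N,1}\mathcal I\sim\frac{X^{\theta N+1}\mathrm e^{-3\theta NX}}{\theta N}\exp\big\{4\theta+(2-11\theta)\lambda+8\theta\lambda^2\big\}.$$
With (16) and (19), this proves Theorem 5. ∎

## Conclusion

The rate function of the pair $(C_q,R_q)$ is now determined on the whole domain $r>s^2>0$. The two-cut phase is entered in two ways: a gap opens inside the support, or a new interval is born away from it. Positivity of the density does not detect the second mechanism. At fixed $s>1$, the cost $(s-1)^2\ln r/r$ of this phase at large $r$ matches the cost of about $N(s-1)^2/r$ narrow resonances. The discreteness of this number becomes visible when $R_q$ is of order $h/e^2$.

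We have not treated the crossover windows around $T_1$ and $T_2$, around the thresholds $w=(s-1)^2/k$, or for $Nq\to2$ in Theorem 5. Non-ideal contacts, for which (1) no longer holds, are also outside the scope of these results.
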